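# Adaptivity Can Save the Square Root of the Minimum Flow in PAC Reinforcement Learning for Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic episodic Markov decision process (MDP) with horizon $H$, the number of episodes needed to visit every state-action pair is the value $W$ of a minimum flow. Covering the transition graph repeatedly yields an $\epsilon$-optimal policy after about $WH^2/\epsilon^2$ episodes. We ask whether, on a known graph where no non-adaptive design does better, an adaptive agent can do much better for *every* reward function. In multi-armed bandits it saves only a logarithm. For each $\gamma>0$, we give series-parallel graphs, with a constant number of actions and size polynomial in $W$, on which the minimax sample complexity with $B$ batches and constant confidence is $W^{1/(2-2^{1-B})\pm\gamma}H^2/\epsilon^2$. One batch thus pays $W$, two batches pay $W^{2/3}$, and a fully adaptive agent pays $\sqrt W$. Our algorithm estimates optimal values by a recursive Good–Toulmin extrapolation. The matching lower bounds trace the square root to the approximate degree of the OR function.

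## 1 Introduction

In probably approximately correct (PAC) reinforcement learning (RL), an agent explores an MDP until it can name a policy that is $\epsilon$-optimal with probability $1-\delta$. Its cost is the number of episodes it plays. This cost is usually studied either in the worst case over all MDPs with $S$ states, $A$ actions and horizon $H$ [2], or one instance at a time [3, 4, 5].

When transitions are deterministic and known, policies are paths in a layered graph and only the rewards have to be learned. Tirinzoni, Al-Marjani and Kaufmann [1] showed that exploration is then a covering problem: up to $H^2$ and logarithms, the complexity of an instance is a minimum flow with gap-dependent demands. Let $W$ be the minimum flow with unit demands. For the worst rewards and constant $\delta$, their lower bound is of order $W/\epsilon^2$, and their algorithm EPRL plays $\widetilde O(WH^2/\epsilon^2)$ episodes.

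Since the graph is known, there is a natural question between the worst-case and instance-dependent views. Take a graph on which every design fixed in advance needs $WH^2/\epsilon^2$ episodes. *Must an adaptive agent, facing the worst rewards for this graph, also pay the full minimum flow?*

One would expect so. The agent has nothing to learn about navigation, and elimination is useless when all returns are close. In multi-armed bandits, adaptivity improves the worst case only by a factor $\log A$ [6]. In linear bandits, Maiti, Xu and Jamieson [7] proved that the gain is at most logarithmic for hypercubes, $m$-sets and products of bandits. They also found a polynomial gain for a union of Euclidean balls, which relies on fast estimation of the $\ell_2$ norm. To our knowledge, no polynomial gain was known for a tabular MDP with known transitions. Appendix A discusses further related work.

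**Contributions.** We answer the question in the negative. On a family of hierarchical lattices, we determine the minimax sample complexity $T_B$ for every number $B$ of batches. For constant $\delta$ and arbitrarily small $\gamma$,

$$
T_B=W^{\alpha_B\pm\gamma}\,\frac{H^2}{\epsilon^2},\qquad \alpha_B:=\frac1{2-2^{1-B}},\qquad \alpha_\infty:=\frac12 .
$$

These graphs have $W=SA$. For non-adaptive designs they are the hardest graphs with their $S,A,H$, up to a factor $\log A$. Yet an adaptive agent needs only $(SA)^{1/2+\gamma}H^2/\epsilon^2$ episodes on them.

The algorithm estimates the optimal value of a sub-MDP without finding a good policy in it. One level of our estimator saves a factor that is only logarithmic in the size of that level. The main point is that these savings multiply across levels.

We also show that the effect belongs to the moderate-confidence regime. Once $\log(1/\delta)\ge H\log A$, one fixed flow is minimax optimal up to a constant on every graph. This corrects the worst-case lower bound stated in [1].

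## 2 Preliminaries

We represent a deterministic MDP by its transition graph $G$, a layered directed acyclic graph with one source, one sink, and one arc for each reachable state-action-stage triplet. It has $N$ arcs, at most $S$ states per stage and at most $A$ actions per state. Policies are identified with the set $\Pi$ of source-sink paths, each of which has $H$ arcs.

Each arc $e$ has an unknown mean reward $r_e\in\mathbb R$. Playing $\pi$ for one episode reveals an independent $\mathcal N(r_e,1)$ reward for every $e\in\pi$. We write $V^\pi=\sum_{e\in\pi}r_e$ and $V^\star=\max_\pi V^\pi$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/10$.

**Learning problem.** An algorithm that knows $G$ is $(\epsilon,\delta)$-PAC if, for every $r$, it stops after $\tau$ episodes and returns $\widehat\pi$ with $\mathbb P_r(V^{\widehat\pi}\ge V^\star-\epsilon)\ge1-\delta$. A *batch* is a list of paths of any length, chosen from earlier observations and a random seed. We define

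$$
T_B:=\inf\ \sup_r\ \mathbb E_r[\tau],
$$

where the infimum is over PAC algorithms that use at most $B$ batches. Thus $T_1$ concerns non-adaptive, possibly randomized designs, and $T_\infty$ concerns all algorithms.

**Minimum flows.** A flow is a non-negative function on the arcs that is conserved at every internal node. Its value is the amount leaving the source. Expected visit counts form a flow, and a flow of value one gives the arc marginals of a random path. For integer demands on the arcs, some flow of minimum value meeting them is integral, hence a list of paths [1, Appendix B]. We let $W$ be this minimum value when all demands equal one.

**Hierarchical lattices.** Fix integers $a,b\ge2$.

- A *block of height* $0$ is a single arc, also called its entry arc.
- A *block of height* $j\ge1$ is an *entry arc* followed by $b$ *forks* in series.
- Each of these forks consists of $a$ blocks of height $j-1$ in parallel, called its *children*.

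The lattice $G_m(a,b)$ is a block of height $m\ge1$. It is the diamond lattice of statistical physics [8], with entry arcs added to keep the number of actions bounded. It satisfies

$$
A=a,\qquad S=a^{m-1},\qquad W=a^m,\qquad b^m\le H\le2b^m,\qquad N\le WH .
$$

Indeed, a stage of height-$0$ arcs contains $a^m$ arcs, and $a^m$ episodes split evenly at every fork cover the graph. For fixed $a,b$, the size $N$ is polynomial in $W$.

The *value* of a block or fork is the largest total mean reward of a path through it. So the value of a fork is the maximum over its children, and the value of a block is the mean of its entry arc plus the sum over its forks.

## 3 The Complexity of PAC RL on a Fixed Graph

We first locate the regime in which adaptivity can matter.

**Proposition 1.** *For every transition graph with at least two paths,*

$$
\frac{(N-H)\log(1/4\delta)}{2\epsilon^2}\ \le\ T_\infty\ \le\ T_1\ \le\ \frac{8(N-H)\log(|\Pi|/\delta)}{\epsilon^2}+W .
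$$

The proof, in Appendix B, is a flow version of the Kiefer–Wolfowitz argument [9]; see [7] for the analogue in linear bandits. We have $|\Pi|\le A^H$ and $W\le N-H+1$, so the two sides match up to a constant when $\log(1/\delta)\ge H\log A$.

**Remark 1.** Theorem 7 of [1, Appendix C.2] states a worst-case lower bound of $SAH^2\log(1/4\delta)/(72\epsilon^2)$. Since $N\le SAH$, Proposition 1 contradicts it for large $H$ and small $\delta$. The arc sets treated as cuts in that proof can contain many arcs of a single trajectory. The instance-dependent bounds of [1] are not affected.

**Lower bound.** At constant confidence, our lower bound on the lattice depends on the number of batches.

**Theorem 1.** *Consider the lattice $G_m(a,b)$.*

1. *For all $a,b,m$, we have $T_1\ge WH^2/(16000\,\epsilon^2)$.*
2. *Suppose that $\sqrt a/3$ is an integer and that $b\ge4096a$ is even. There is $m_0(a,b)$ such that, for all $m\ge m_0$ and all $B\in\{1,2,\dots,\infty\}$,*

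$$
T_B\ \ge\ 400^{-m}\,W^{\alpha_B}\,\frac{H^2}{\epsilon^2}.
$$

For large $a$, the factor $400^{-m}$ is a small power of $W$. The proof, in Appendix C, hides one bit in each block. The bit shifts the value of the block, but it can be read only by reading the bits of about $\sqrt a$ children of a single fork. A bit at height $j$ therefore costs about $a^{j/2}$ units of $H^2/\epsilon^2$ episodes.

An agent that knows the optimal path down to height $j$, and wants to learn it down to height $j'$ in one batch, has $a^{j-j'}$ parallel candidates to read. It pays $a^{j-j'/2}$ units. These costs are equal across $B$ batches at the heights $ms_i$, where

$$
s_i:=\frac{1-2^{i-B}}{1-2^{-B}},\qquad s_0=1,\qquad s_B=0,\qquad s_{i-1}-\frac{s_i}2=\alpha_B. \tag{1}
$$

The next two sections show that these costs can be attained.

## 4 Recursive Extrapolation and Batched Descent

To estimate the value of a fork, we estimate all its children coarsely and only a random fraction $1/g$ of them accurately. The accurate sample will usually miss the best child, so we correct for this by extrapolation. The result has small bias and large variance, and the variance averages out over the $b$ forks of a block.

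Let $a\ge4$ and $g\ge2$, and set

$$
p:=\log_2a,\qquad \lambda:=2\log(16g),\qquad d:=\lceil 2a/g+2\lambda g\rceil,\qquad \kappa:=64\,(a/g+d).
$$

We use the smoothed Good–Toulmin weights of Orlitsky, Suresh and Wu [10],

$$
\psi(K):=(1-g)^K\,\mathbb P(L\ge K),\qquad L\sim\mathrm{Poisson}(\lambda).
$$

> **Algorithm 1: $\mathrm{Value}(x,\zeta)$, for a block $x$ of height $j$ and an accuracy $\zeta>0$**
>
> 1. Let $\widehat r$ be the average of $n_0(\zeta):=\lceil p/\zeta^2\rceil$ rewards of the entry arc. If $j=0$, return $\widehat r$.
> 2. Let $R:=g\,b^{j-1}\zeta/2$. In each fork of $x$, with children $x_1,\dots,x_a$, do the following.
>    - *Coarse pass.* Let $c:=\max_{i\le a}\mathrm{Value}(x_i,\sqrt g\,\zeta/8)$.
>    - *Fine pass.* Put each $i$ in a set $J$ independently with probability $1/g$. If $|J|\le d$, let $\widehat v_i:=\mathrm{Value}(x_i,\zeta/8)$ for $i\in J$.
>    - *Extrapolation.* Let $X:=c+R-\mathbf 1\{|J|\le d\}\int_{c-R}^{c+R}\psi\big(\#\{i\in J:\widehat v_i>t\}\big)\,dt$.
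> 3. Return $\widehat r$ plus the sum of the $b$ numbers $X$.

**Sampling rule.** Calls within one fork use disjoint episodes and independent randomness. The $b$ forks share their episodes, because paths through them can be concatenated freely. We pad each fine pass with arbitrary paths to the length of $d$ calls. A call at height $j\ge1$ then takes exactly

$$
n_j(\zeta)=a\,n_{j-1}(\sqrt g\,\zeta/8)+d\,n_{j-1}(\zeta/8) \tag{2}
$$

episodes. This is at least $n_0(\zeta)$, so step 1 reuses the episodes of step 2. The paths depend only on the sets $J$, so the whole call fits in one batch.

**Recommendation rule.** Values are turned into a policy from the top down. A *route at height $j$* through a block is the set of height-$j$ sub-blocks and higher entry arcs met by some path through that block. Its value is the sum of the values of these pieces.

> **Algorithm 2: $\mathrm{Descent}$, for heights $m=j_0>j_1>\dots>j_B=0$**
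>
> Let $q:=\lceil\log(1/\delta)\rceil$ and $\zeta:=\epsilon/(8\cdot3^mb^m)$. Initially the whole lattice is the only active block. For $i=1,\dots,B$, do the following in all active blocks simultaneously.
>
> 1. Estimate each sub-block of height $j_i$ by the median of $2q-1$ calls to $\mathrm{Value}(\cdot,\zeta)$.
> 2. From the same episodes, estimate each higher entry arc by the median of $2q-1$ disjoint averages of $n_0(\zeta)$ rewards.
> 3. Select the route at height $j_i$ of largest estimated value. Its sub-blocks become the active blocks.
>
> Return the path formed by the selected routes.

The active blocks lie in series. Splitting episodes evenly at every fork, batch $i$ takes $(2q-1)\,a^{j_{i-1}-j_i}\,n_{j_i}(\zeta)$ episodes. Step 3 is a dynamic program.

## 5 Theoretical Guarantees

**Theorem 2.** *Let $a\ge4$, $g\ge2$ and $b\ge\max\{a,\ (16g)^{6g}\log_2a\}$. On $G_m(a,b)$, Algorithm 2 is $(\epsilon,\delta)$-PAC, uses $B$ batches, and always stops with*

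$$
\tau\ \le\ 384\,p\,9^m\,\frac{H^2\log(1/\delta)}{\epsilon^2}\sum_{i=1}^Ba^{\,j_{i-1}-j_i}\,\kappa^{\,j_i}.
$$

A level handled by extrapolation thus costs a factor $\kappa=O(a/g+g\log g)$ instead of $a$. Balancing the two terms gives our main result.

**Theorem 3.** *For every $\gamma>0$ there are integers $a,b,m_0$ such that, on $G_m(a,b)$ with $m\ge m_0$, for all $\epsilon\le1$, $\delta\le1/10$ and $B\in\{1,2,\dots,\infty\}$,*

$$
W^{\alpha_B-\gamma}\,\frac{H^2}{\epsilon^2}\ \le\ T_B\ \le\ W^{\alpha_B+\gamma}\,\frac{H^2}{\epsilon^2}\,\log\frac1\delta .
$$

*Proof.* Take $g=\sqrt a$, so that $\kappa\le C\sqrt a\log a$ for an absolute constant $C$. Choose $a$ with $\sqrt a/3$ an integer and $a^\gamma\ge\max\{400,10C\log a\}$. Choose $b$ even and large enough for Theorems 1 and 2. Theorem 1 gives the lower bound.

For finite $B$, use the heights $j_i=\lceil ms_i\rceil$ and discard repetitions. At most $m$ batches remain, and (1) gives $j_{i-1}-j_i/2\le m\alpha_B+1$. The sum in Theorem 2 is therefore at most $ma\,(C\log a)^mW^{\alpha_B}$. For large $m$ we have $384\,p\,ma\,(9C\log a)^m\le W^\gamma$, which proves the upper bound uniformly in $B$. The case $B=\infty$ follows from $T_\infty\le\inf_BT_B$. ∎

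**Remark 2.** EPRL does not obtain this saving under any sampling rule. When $r=0$, it eliminates nothing on its good event. It then stops only once every path satisfies $2\sum_{e\in\pi}n_e^{-1/2}\le\epsilon$, where $n_e$ counts visits. Averaging over a uniform path and applying Jensen's inequality at the $b^m$ stages of height $0$ gives $\tau\ge WH^2/\epsilon^2$.

**Remark 3.** A polynomial gain does not require $b\gg a$. Take $g$ a large constant and then $a=b$ large, so that $\kappa\le a/324$. For even $m$, constant $\delta$ and $j_1=m/2$, Theorems 1 and 2 give $T_1/T_2=\Omega(2^m)=N^{\Omega(1)}$.

**Proof sketch.** Theorem 2 is proved in Appendix D. Its core is the following guarantee, where $\|\cdot\|_p$ is the $L^p$ norm.

**Lemma 1 (Value estimation).** *Under the assumptions of Theorem 2, for any rewards, any $\zeta>0$ and any block $x$ of height $j$ and value $V(x)$,*

$$
\|\mathrm{Value}(x,\zeta)-V(x)\|_p\le b^j\zeta,\qquad n_j(\zeta)\le p\,\kappa^j/\zeta^2+(a+d)^j .
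$$

A maximum is an integral, over thresholds $t$, of the indicator that some child exceeds $t$. The weights $\psi$ estimate this indicator from the subsample with bias $O(1/g)$, and the coarse pass confines $t$ to a short window. The argument needs only a moment bound on the children's estimates, which may be biased and far from Gaussian. It returns a bound of the same kind, so it can be iterated.

In particular, with the parameters of Theorem 3, a single batch of $W^{1/2+\gamma}H^2/\epsilon^2$ episodes estimates $V^\star$ with root mean squared error $\epsilon$.

## 6 Discussion

We showed that the worst-case cost of PAC RL on a known graph can be polynomially smaller than the cost of the best fixed flow, and we found the exponent for every number of batches on hierarchical lattices.

**Size of the constants.** Theorem 3 takes $b=\exp(\widetilde O(\sqrt a))$. The horizon is then a large power of $W$, and the saving is a small power of $N$. The result concerns rates, and the instances are too large to simulate.

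**Beyond Gaussian rewards.** The analysis uses Gaussianity only to bound the moments of an empirical mean, so Theorem 2 extends to independent sub-Gaussian noise with other constants. In Theorem 3, the hard instances have means in $[0,1]$ after adding $1/2$ to every arc.

**Other graphs.** We do not characterize $T_\infty$ for general graphs. Theorem 3 shows that a characterization cannot agree, even up to logarithms, with the value of a static design problem. We do not know whether $\sqrt W$ is essentially the largest saving on graphs of size polynomial in $W$, or whether the square grid allows a polynomial saving.

## References

[1] A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. NeurIPS, 2022. arXiv:2203.09251.

[2] O. Darwiche Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

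[3] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.

[4] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.

[5] C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.

[6] E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

[7] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[8] B. Derrida, R. B. Griffiths. Directed polymers on disordered hierarchical lattices. Europhysics Letters, 1989.

[9] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

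[10] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016. See also arXiv:1511.07428.

[11] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[12] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.

[13] M. Jourdan, M. Mutný, J. Kirschner, A. Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. ALT, 2021.

[14] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[15] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[16] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

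[17] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[18] A. Andoni, R. Krauthgamer, K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. FOCS, 2010.

[19] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.

[20] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

[21] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

[22] M. Bun, J. Thaler. Approximate degree in classical and quantum computing. Foundations and Trends in Theoretical Computer Science, 2022.

[23] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[24] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

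# Appendix

## A Additional Related Work

**Combinatorial pure exploration.** Our problem is a semi-bandit over paths. The bounds of [11, 12, 13] are instance-dependent, and adaptivity there serves to exploit large gaps. The exponent $\alpha_B$ is familiar from regret in batched bandits [14], where it applies to the number of rounds. Here it applies to the width of the graph.

**Estimating values without learning policies.** Optimal values can be cheaper than optimal policies in contextual bandits [15]. The plan of estimating the value of each region and then committing to the best region is that of [7]. The smoothed weights come from [10], and moment-matching lower bounds for nonsmooth functionals from [16, 17]. The savings in [10, 16, 17] are logarithmic. Recursive subsampling of a dynamic program appears in [18], where the terms of sums are subsampled. In our setting an episode visits all terms of a sum at no extra cost, so the saving has to come from the maxima.

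**Approximate degree.** The threshold $\sqrt a$ for inferring a union of $a$ events from small subfamilies is due to [19, 20]. Its reading as a pair of locally indistinguishable distributions is developed in [21]. Our recursive prior is related to the block composition of dual polynomials surveyed in [22].

## B Flows at High Confidence (Proof of Proposition 1)

**Upper bound.** Let $\eta$ maximize $\sum_e\log\eta_e$ over flows of value one. First-order optimality in the direction of a path $\pi$ gives $\sum_{e\in\pi}1/\eta_e\le N$, that is, $\sum_{e\in\pi}(1/\eta_e-1)\le N-H$. All terms of the last sum are non-negative.

Two distinct arcs $e,e'$ of one stage satisfy $\eta_e+\eta_{e'}\le1$. Hence $1/\eta_e+1/\eta_{e'}\ge4$, and this quantity is at most $2(1/\eta_e-1)+2(1/\eta_{e'}-1)$. For any two paths, it follows that $\sum_{e\in\pi\triangle\pi'}1/\eta_e\le4(N-H)$.

Let $n=8(N-H)\log(|\Pi|/\delta)/\epsilon^2$. Play an integral minimum flow with demands $\lceil n\eta_e\rceil$, whose value is at most $n+W$, and return the empirically best path. The empirical difference between two returns is Gaussian with variance at most $4(N-H)/n$. A given path that is not $\epsilon$-optimal therefore beats a given optimal path with probability at most $\delta/|\Pi|$. A union bound concludes.

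**Lower bound.** Take a PAC algorithm and any $T>\mathbb E_0[\tau]$. Its expected counts at $r=0$ are at most $T\eta_e$ for some positive flow $\eta$ of value one. Two independent paths with marginals $\eta$ satisfy

$$
\mathbb E\sum_{e\in\pi\triangle\pi'}\frac1{\eta_e}=2\sum_e(1-\eta_e)=2(N-H).
$$

Fix a pair for which this sum, denoted $\Sigma$, is at least $2(N-H)$. For $\Delta>2\epsilon$, let $r_e=\Delta(\mathbf 1_{e\in\pi}-\mathbf 1_{e\in\pi'})/(\Sigma\eta_e)$. Then $V^\pi-V^{\pi'}=\Delta$, so no path is $\epsilon$-optimal for both $r$ and $-r$.

For one of these two instances, the event that the output is wrong for it has probability at least $1/2$ under zero rewards and at most $\delta$ under the instance itself. By [23, Lemma 1], the sum over arcs of expected count times Kullback–Leibler divergence is at least the binary divergence between these probabilities. Thus

$$
\frac{T\Delta^2}{2\Sigma}=\sum_eT\eta_e\frac{r_e^2}2\ \ge\ \mathrm{kl}(1/2,\delta)\ \ge\ \frac12\log\frac1{4\delta}.
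$$

Let $\Delta\downarrow2\epsilon$ and $T\downarrow\mathbb E_0[\tau]$. ∎

## C Lower Bounds (Proof of Theorem 1)

Take a PAC algorithm with $\sup_r\mathbb E_r[\tau]=T<\infty$, and let $n=\lfloor10T\rfloor$. Abort it, with an arbitrary output, before any batch that would bring the total above $n$. By Markov's inequality, it still succeeds with probability at least $0.8$ on every instance. It suffices to bound $n$ from below.

### C.1 One batch

Draw a uniform path. Give mean $\theta=8\epsilon/b^m$ to its $b^m$ arcs of height $0$, and mean zero to all other arcs. An $\epsilon$-optimal path contains at least $7/8$ of these planted arcs. So the output contains a fraction at least $0.7$ of them in expectation.

Fix a stage of height $0$. Condition on the seed, which fixes the counts $n_e$, and on the planted path at all other stages. The planted arc is then uniform among the arcs $e_1,\dots,e_a$ of one fork. Compare with the instance in which this stage has zero means. By Pinsker's inequality, the output contains the planted arc with probability at most

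$$
\frac1a+\frac1a\sum_{i=1}^a\frac\theta2\sqrt{n_{e_i}}.
$$

Unconditionally, the planted arc is uniform among the $W$ arcs of the stage and independent of the counts. Jensen's inequality gives $0.7\le\frac12+\frac\theta2\sqrt{n/W}$. Hence $n\ge Wb^{2m}/(400\epsilon^2)$, which proves part 1.

### C.2 The hard prior

We turn to part 2. Below, "large $m$" depends only on $a$ and $b$. Set

$$
D=\frac{\sqrt a}3,\qquad k=\lceil\sqrt m\,\rceil,\qquad \theta=\frac{5^m\epsilon}{b^m},\qquad u=\lfloor\theta^{-2}\rfloor,\qquad u_j=D^{j-k}u\quad(j\ge k).
$$

We use two classical facts.

**Fact 1.** A real polynomial within $1/3$ of OR on $\{0,1\}^a$ has degree at least $\sqrt{a/6}>D$ [20]. By linear programming duality, some function of $\ell_1$ norm one is orthogonal to all polynomials of degree at most $D$ and has inner product at least $1/3$ with OR. Twice its positive and negative parts are distributions $P^1,P^0$ on $\{0,1\}^a$. They have the same marginals on any $D$ coordinates, and $P^1(w\ne0)-P^0(w\ne0)\ge2/3$.

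**Fact 2.** There are distributions $\nu^0,\nu^1$ on $[-1,1]$ with the same first $m$ moments and $\int x_+\,d\nu^1-\int x_+\,d\nu^0\ge c_0/m$, for an absolute constant $c_0>0$. This is the dual form of Bernstein's theorem on approximating $|x|$ [16, Lemma 1], together with $x_+=(x+|x|)/2$.

For a block of height $j\ge k$ and a *tag* $z\in\{0,1\}$, we define two priors on the means, $\mu_j^z$ and $\rho_j^z$.

At height $k$ the two priors coincide. Fix a path through the block and call its $b^k$ arcs of height $0$ *special*. They get independent means $\theta x_e$ with $x_e\sim\nu^z$, and all other arcs get mean zero. Each special arc has a parallel arc of mean zero, so the value of the block is $\theta\sum_e(x_e)_+$.

At height $j>k$, the entry arc has mean zero and the forks are independent. They are of two kinds.

- A *tag fork* draws $w\sim P^z$, and then draws child $i$ from $\mu_{j-1}^{w_i}$, independently over $i$.
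- A *search fork* picks a uniform *correct* child. It draws this child from $\rho_{j-1}^1$ and the others from $\rho_{j-1}^0$, independently. Its law does not depend on $z$.

Under $\mu_j^z$, all forks are tag forks. Under $\rho_j^z$, the first $b/2$ are search forks and the rest are tag forks. The lattice is drawn from $\rho_m^1$.

Let $\Delta_j$ be the expected value of a block under $\mu_j^1$ minus its expected value under $\mu_j^0$. The corresponding difference between $\rho_j^1$ and $\rho_j^0$ is $\Delta_k$ for $j=k$ and $\Delta_j/2$ for $j>k$.

**Lemma 2 (Tags shift values).** *For large $m$, we have $\Delta_k\ge c_0\theta b^k/m$ and $\Delta_j\ge(b/2)\Delta_{j-1}$ for $j>k$. Under each prior at height $j$, the value has standard deviation at most $\Delta_j/(32\sqrt a)$.*

*Proof.* At height $k$, Fact 2 gives the bound on $\Delta_k$. The standard deviation is at most $\theta b^{k/2}$, which suffices because $b^{k/2}/m\to\infty$.

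For $j>k$, let $F$ be the value of a fork, and let $F'$ be the maximum of its children's expected values given their tags. By induction,

$$
\|F-F'\|_2\le\sqrt a\cdot\frac{\Delta_{j-1}}{32\sqrt a}=\frac{\Delta_{j-1}}{32}.
$$

In a search fork, $F'$ is constant. In a tag fork, it is a constant independent of $z$ plus $\Delta_{j-1}\mathbf 1\{w\ne0\}$. Changing $z$ from $0$ to $1$ therefore raises $\mathbb EF$ in a tag fork by at least $(2/3-1/16)\Delta_{j-1}\ge\Delta_{j-1}/2$. This proves the bound on $\Delta_j$.

In both kinds of fork, $F$ has standard deviation at most $\Delta_{j-1}$. That of the block is thus at most $\sqrt b\,\Delta_{j-1}\le2\Delta_j/\sqrt b\le\Delta_j/(32\sqrt a)$. ∎

### C.3 Reduction to a search in a tree

An *address* is a sequence $t=(t_m,\dots,t_{k+1})\in\{1,\dots,b/2\}^{m-k}$. It defines an $a$-ary tree whose nodes are blocks. The root is the lattice, the children of a node of height $j>k$ are the children of its $t_j$-th fork, and the leaves have height $k$. Every path meets exactly one node of each height.

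Following correct children from the root gives a chain of nodes $y_m,\dots,y_k$. A path *finds* $t$ if it goes through $y_k$.

**Lemma 3.** *For large $m$, there is a fixed address that the output finds with probability at least $0.7\cdot2^{-m}$.*

*Proof.* Call a search fork in a block of height $j$ *sharp* if the value of its correct child exceeds that of every other child by at least $\Delta_{j-1}/4$. This holds whenever each child is within $\Delta_{j-1}/8$ of its expected value given its tag. By Lemma 2 and Chebyshev's inequality, it fails with probability at most $1/16$.

Call every block of height $k$ *good*. Call a higher block drawn from $\rho_j^z$ good if at least $b/4$ of its search forks are sharp and have a good correct child. By induction, a block is good with probability at least $0.9$: its $b/2$ search forks qualify independently with probability at least $0.8$, and Hoeffding's inequality applies.

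Suppose the root is good and the output is $\epsilon$-optimal, which has probability at least $0.7$. Then at least $(b/4)^{m-k}$ addresses have only sharp forks along their chain. Call these addresses sharp.

The loss $V^\star-V^{\widehat\pi}$ is the sum, over the forks met by $\widehat\pi$, of the value of the fork minus that of the chosen child. Charge each sharp address that is not found to the fork where $\widehat\pi$ leaves its chain. If this fork lies in a block of height $j$, it is charged at most $(b/2)^{j-1-k}$ times, and it contributes at least

$$
\Delta_{j-1}/4\ \ge\ (b/2)^{j-1-k}\Delta_k/4
$$

to the loss. The number of sharp addresses not found is therefore at most

$$
\frac{4\epsilon}{\Delta_k}\le\frac{4m\,b^{m-k}}{c_0\,5^m}\le\frac12\Big(\frac b4\Big)^{m-k}.
$$

So the output finds a fraction at least $2^{-m}$ of all $(b/2)^{m-k}$ addresses. Averaging over addresses concludes. ∎

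Fix such an address $t$ from now on.

### C.4 What the agent can see

Give each arc a stream of rewards, whose $l$-th entry is revealed at its $l$-th visit. Given all tags and correct children, and with the means integrated out, the streams are independent.

Let $Q^z$ be the law of the first $u$ rewards of a special arc whose block of height $k$ has tag $z$. Let $Q=\mathcal N(0,I_u)$. Since $u\theta^2\le1$ and the first $m$ moments agree,

$$
\int\frac{(dQ^1-dQ^0)^2}{dQ}=\sum_{l>m}\frac{(u\theta^2)^l}{l!}\Big(\int x^l\,d(\nu^1-\nu^0)\Big)^2\le\frac4{m!}.
$$

By Cauchy–Schwarz, the total variation distance between $Q^1$ and $Q^0$ is at most $1/\sqrt{m!}$.

We now modify the model. For special arcs of tag $1$, draw the first $u$ rewards from $Q^0$, and keep the conditional law of the later rewards. This changes the joint law of tags, correct children and streams by at most $N/\sqrt{m!}=o(2^{-m})$ in total variation. The event of finding $t$ depends only on these variables and the seed. Thus, in the modified model, which we use from here on,

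$$
\mathbb P(\widehat\pi\text{ finds }t)\ge2^{-m-1}. \tag{3}
$$

**Lemma 4 (Tags are hidden).** *Fix a list of at most $u_j$ paths through a block of height $j\ge k$. Under $\mu_j^z$, the law of the observed rewards does not depend on $z$. For $j>k$, the same holds for the rewards observed in any one tag fork.*

*Proof.* At height $k$, each special arc is visited at most $u$ times, so the claim holds by construction.

Let $j>k$. Since $u_j=Du_{j-1}$, the set $I$ of children of a given tag fork that are visited more than $u_{j-1}$ times has size at most $D$. By induction, the law of the rewards in this fork given $w$ depends only on $(w_i)_{i\in I}$. By Fact 1, these coordinates have the same law under $P^0$ and $P^1$. Finally, the forks are independent. ∎

For each internal node $v$ of the tree, let $\omega_v$ be the index of its correct child. These indices are a priori independent and uniform. Call a node of height $j>k$ *closed* as long as it has been visited at most $u_{j-1}$ times. Let $\mathcal F_i$ be generated by the seed and the first $i$ batches.

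**Lemma 5.** *Given $\mathcal F_i$, the indices $\omega_v$ of the nodes that are closed after batch $i$ are independent and uniform.*

*Proof.* Fix the seed. Each batch is then a function of earlier rewards. So the likelihood of a history given $\omega$ is the density that its rewards would have if its list of paths had been fixed in advance.

Assign to each internal node of height $j$ its arcs outside its $t_j$-th fork, and to each leaf all its arcs. These sets partition the lattice and have independent rewards given $\omega$. The likelihood thus has one factor per node. The factor of a node depends on $\omega$ only through its tag, which records whether it is the correct child of its parent.

If $v$ is closed and has height $j$, each child of $v$ has been visited at most $u_{j-1}$ times. By Lemma 4, and because search forks ignore the tag, the factor of each child does not depend on its tag. Hence the likelihood does not depend on $\omega_v$. ∎

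### C.5 Counting batches

We show that $n\ge13^{-m}u\,W^{\alpha_B}$ for large $m$. Let $\beta=\log4/\log a<1$, and note that $a^k=\exp(o(m))$.

**Case 1: $B\le m$.** Let $\ell_i=\lceil m(\beta+(1-\beta)s_i)\rceil$, so that $\ell_0=m$ and $\ell_B=\lceil\beta m\rceil>k$. Let $E_i$ be the event that all chain nodes $y_j$ with $k<j\le\ell_i$ are closed after batch $i$. The event $E_0$ is certain.

Take a node $v$ of height $j\le\ell_i$. On $E_i\cap\{y_j=v\}$, its ancestors of heights $j+1,\dots,\ell_i$ are closed and all point towards $v$. By Lemma 5,

$$
\mathbb P(E_i,\ y_j=v\mid\mathcal F_i)\le a^{\,j-\ell_i}. \tag{4}
$$

The set of height-$j$ nodes that are no longer closed after batch $i$ is $\mathcal F_{i-1}$-measurable. It has at most $n/u_{j-1}$ elements, and $u_{j-1}\ge u\,3^{-m}a^{j/2-k}$. Applying (4) after batch $i-1$ gives

$$
\mathbb P(E_{i-1}\setminus E_i)\le\sum_{k<j\le\ell_i}\frac n{u_{j-1}}\,a^{\,j-\ell_{i-1}}\le m\,3^ma^k\,\frac nu\,a^{\ell_i/2-\ell_{i-1}}.
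$$

By (1) and $\alpha_B\le1$, we have $\ell_{i-1}-\ell_i/2\ge m\alpha_B-m\beta/2-1$. Hence $a^{\ell_i/2-\ell_{i-1}}\le2^ma\,W^{-\alpha_B}$.

The output is $\mathcal F_B$-measurable, so (4) also gives $\mathbb P(E_B,\ \widehat\pi\text{ finds }t)\le a^{k-\ell_B}\le4^{-m}a^k$. Together with (3),

$$
2^{-m-1}\le4^{-m}a^k+m^2\,6^m\,a^{k+1}\,\frac n{u\,W^{\alpha_B}},
$$

which proves the claim for large $m$.

**Case 2: $B>m$, including $B=\infty$.** Here $\alpha_B\le1/2+2^{-m}$, so $W^{\alpha_B}\le a\sqrt W$. Let $\ell=m-\lceil\beta m\rceil\ge k$.

If $n\le u_\ell$, every node above height $\ell$ stays closed to the end. By Lemma 5, the output then meets $y_\ell$ with probability $a^{\ell-m}\le4^{-m}$, contradicting (3). Hence $n>u_\ell\ge u\,6^{-m}a^{-k-1}\sqrt W$, which again proves the claim.

Finally, $u\ge H^2/(8\cdot25^m\epsilon^2)$ and $T\ge n/10$. Thus $T\ge325^{-m}W^{\alpha_B}H^2/(80\epsilon^2)$, which gives part 2 for large $m$. ∎

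## D Sample Complexity Bounds (Proofs of Section 5)

We use two standard inequalities. First, for $p'\ge p=\log_2a$ and any random variables $Y_1,\dots,Y_a$,

$$
\big\|\max_i|Y_i|\big\|_{p'}\le a^{1/p'}\max_i\|Y_i\|_{p'}\le2\max_i\|Y_i\|_{p'}. \tag{5}
$$

Second, for independent centered variables and $p\ge2$, symmetrization and Khintchine's inequality give

$$
\Big\|\sum_iY_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\|Y_i\|_p^2\Big)^{1/2}. \tag{6}
$$

### D.1 Extrapolation weights

The next lemma is the Poisson smoothing of [10], written for binomial subsampling.

**Lemma 6.** *We have $\psi(0)=1$ and $|\psi(K)|\le\exp(\lambda g)$ for all $K$. If $K\sim\mathrm{Bin}(l,1/g)$ with $l\ge1$, then $|\mathbb E\psi(K)|\le\exp(-\lambda/2)$.*

*Proof.* By Markov's inequality, $|\psi(K)|\le\mathbb E[g^L]\le\exp(\lambda g)$. Next,

$$
\frac{\mathbb E\psi(K)}{(1-1/g)^l}=\mathbb E\sum_{i\le L}(-1)^i\binom li=\mathbb E\Big[(-1)^L\binom{l-1}L\Big]=\exp(-\lambda)\sum_i\binom{l-1}i\frac{(-\lambda)^i}{i!}.
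$$

The last sum is the Laguerre polynomial of degree $l-1$ at $\lambda\ge0$. Its absolute value is at most $\exp(\lambda/2)$ [24, (7.21.3)]. ∎

### D.2 Value estimation (Proof of Lemma 1)

The bound on $n_j$ follows from (2) by induction. We also prove the error bound by induction. At height $0$ it holds because a standard Gaussian has $L^p$ norm at most $\sqrt p$.

Let $j\ge1$ and $\xi=b^{j-1}\zeta$, so that $R=g\xi/2$. Consider a fork of value $v$. For the analysis, draw a fine estimate $\widehat v_i$ for *every* child, independently of $J$ and $c$. The algorithm reads only some of them. Let $M=\max_{i\le a}\widehat v_i$. The induction hypothesis and (5) give

$$
\|M-v\|_p\le\frac\xi4,\qquad\|c-v\|_p\le\frac{\sqrt g\,\xi}4,\qquad\|M-c\|_2\le\frac{\sqrt g\,\xi}2 .
$$

**Bias.** The projection of $M$ on $[c-R,c+R]$ is

$$
\overline M=c+R-\int_{c-R}^{c+R}\mathbf 1\{M\le t\}\,dt.
$$

Since $(y-R)_+\le y^2/(4R)$, we have $\mathbb E|\overline M-M|\le\mathbb E(M-c)^2/(4R)\le\xi/8$.

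Markov's inequality applied to $2^{|J|}$, the definition of $d$, and $g\ge2$ give

$$
\mathbb P(|J|>d)\le2^{-d}\exp(a/g)\le\exp(-\lambda g-\lambda/2).
$$

Condition on $c$ and on all the $\widehat v_i$. For each $t$, the count $K_t=\#\{i\in J:\widehat v_i>t\}$ is binomial with success probability $1/g$. Its number of trials is zero exactly when $M\le t$. By Lemma 6, the conditional expectation of $\mathbf 1\{|J|\le d\}\psi(K_t)$ differs from $\mathbf 1\{M\le t\}$ by at most

$$
\exp(-\lambda/2)+\exp(\lambda g)\,\mathbb P(|J|>d)\le2\exp(-\lambda/2)=\frac1{8g}.
$$

Integrating over the window, whose length is $g\xi$, gives $|\mathbb E[X-\overline M]|\le\xi/8$. Altogether,

$$
|\mathbb EX-v|\le\xi/8+\xi/8+\xi/4=\xi/2.
$$

**Fluctuations.** We have $|X-c|\le3R\exp(\lambda g)$ and $\exp(\lambda g)=(16g)^{2g}$. Hence

$$
\|X-\mathbb EX\|_p\le2\|X-v\|_p\le4g\,(16g)^{2g}\,\xi.
$$

The $b$ forks have disjoint arcs and independent randomness, so their estimates are independent. By (6), their centered sum has $L^p$ norm at most $8\sqrt{pb}\,g\,(16g)^{2g}\xi$. This is at most $b\xi/4$, because $\sqrt b\ge\sqrt p\,(16g)^{3g}$ and $(16g)^g\ge32g$.

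The entry arc adds an error of norm at most $\zeta\le b\xi/4$. The total is at most $b\xi/2+b\xi/4+b\xi/4=b^j\zeta$. ∎

### D.3 Batched descent (Proof of Theorem 2)

**Medians.** Let $Y_1,\dots,Y_{2q-1}$ be independent with $\|Y_i\|_p\le\sigma$, and let $Y$ be their median. At least $q$ of them satisfy $|Y_i|\ge|Y|$, so

$$
\mathbb E|Y|^{pq}\le\sum_{|I|=q}\prod_{i\in I}\mathbb E|Y_i|^p\le4^q\sigma^{pq}.
$$

Thus $\|Y\|_{pq}\le2\sigma$. By Lemma 1, given the earlier batches, the errors in batch $i$ have $L^{pq}$ norm at most $2b^{j_i}\zeta$ for sub-blocks and $2\zeta$ for entry arcs.

**Correctness.** Consider batch $i$ and a block $x$ of height $j\ge j_i$ contained in an active block. Let $Z_x$ be the largest sum of absolute errors along a route at height $j_i$ through $x$.

For $j>j_i$, the variable $Z_x$ is the absolute error of the entry arc plus the sum, over the $b$ forks, of the largest $Z$ of a child. Induction with (5) gives $\|Z_x\|_{pq}\le2\cdot3^{j-j_i}b^j\zeta$.

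Selecting the empirically best route in an active block $x$ lowers the best attainable return by at most $2Z_x$. There are $b^{m-j_{i-1}}$ active blocks in batch $i$. Summing over blocks and batches,

$$
\|V^\star-V^{\widehat\pi}\|_{pq}\le4b^m\zeta\sum_{i=1}^B3^{\,j_{i-1}-j_i}\le4\cdot3^mb^m\zeta=\frac\epsilon2.
$$

By Markov's inequality, the output fails to be $\epsilon$-optimal with probability at most $2^{-pq}\le\delta$.

**Sample complexity.** The assumptions give $a+d\le3b\le b^2$, and $\zeta\le b^{-m}$. Lemma 1 therefore yields

$$
n_j(\zeta)\le\frac{2p\,\kappa^j}{\zeta^2}\le128\,p\,9^m\kappa^j\,\frac{H^2}{\epsilon^2}.
$$

Batch $i$ takes $(2q-1)\,a^{j_{i-1}-j_i}\,n_{j_i}(\zeta)$ episodes, and $2q-1\le3\log(1/\delta)$. Summing over $i$ proves the theorem. ∎
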